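# How Small Can an Adaptive Control Set Be? Bounds for Diversity Audits with Cosine Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

The imbalance between two protected groups in an unlabeled collection can be estimated by comparing each element with a few representative examples, called a *control set*. Keswani and Celis introduced this approach and observed that carefully chosen control sets outperform random ones. We ask how much an unrestricted choice can gain. A curator who knows the population picks any $m$ of its elements, and the audit may be any function of the similarities to them.

Consider cosine similarity with a gap $\gamma$ between the mean within-group and between-group similarities. If the features have bounded kurtosis and no dominant direction, we show that the worst-case collection size needed for error $\epsilon$ is $\Theta(\epsilon^{-2}(\gamma^{-1}+m^{-3}\gamma^{-2}))$, for small $\gamma,\epsilon$ and $m\ge\log(1/\gamma)$. Thus $\Theta(\gamma^{-1/3})$ examples are necessary and sufficient to match the worst-case guarantee of an unlimited control set. Weighted sums of similarities need about $\gamma^{-1/2}$ examples. Under bounded kurtosis alone, $O(\gamma^{-0.4})$ examples suffice and $\gamma^{-0.381}$ can be necessary. The upper bounds are existence results and do not reduce the cost of labeling.

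## 1 Introduction

Collections of images or posts rarely come with the protected attributes of the people in them. Keswani and Celis [1] proposed to audit such a collection by measuring its similarity to a small labeled control set. Their algorithm, *DivScore*, needs elements of the same group to be more similar, on average, than elements of different groups. If the difference is $\gamma$ and the mean similarities are of constant order, their bound gives error $\epsilon$ on $n$ elements with about $\gamma^{-3}\epsilon^{-2}\log n$ random examples.

The size of the control set matters even when labels are plentiful. Every audited element is compared with every example, and [1] recommends that the examples be published and reviewed. That paper also constructs *adaptive* control sets by selection from a larger labeled pool. In its experiments, these reach a given accuracy with fewer examples.

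A lower bound for all such selections must overcome two difficulties. A curator can search for examples whose irrelevant features cancel. If the population is too small to contain such examples, the auditor may instead recognize an element from its similarities and look up its group. We therefore ask how small a control set can be when both the examples and the audit rule are chosen optimally.

### 1.1 Our contributions

Even with an unlimited control set, an audit can require $\Omega(1/(\gamma\epsilon^2))$ elements. The table gives the worst-case control set size at which $O(1/(\gamma\epsilon^2))$ elements become sufficient, as $\gamma\to0$.

| Setting | Control set size |
|---|---|
| General similarity with gap $\gamma$ | $\Omega(\gamma^{-1})$ |
| Cosine, with affine scores or selection from a random pool of polynomial size | $\Omega(\gamma^{-1/2}/\sqrt{\log(1/\gamma)})$ |
| Cosine, bounded kurtosis | between $\gamma^{-0.381}$ and $O(\gamma^{-0.4})$ |
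| Cosine, bounded kurtosis, no dominant direction | $\Theta(\gamma^{-1/3})$ |

The last two rows are our main results. Their lower bounds hold for every control set in the population and every function of the similarities (Theorems 4.1 and 4.3). The exponent $0.381$ comes from a hierarchical population whose dimensions follow the Fibonacci recursion.

The upper bounds (Theorem 3.5) rest on a dichotomy. Either random examples already distinguish the groups through a nonlinear score, or samples from the two groups can be coupled so that their irrelevant features nearly cancel. The first two rows (Proposition 4.4) show that the gain needs structure in the similarity, nonlinear scores, and a very large pool.

### 1.2 Related work

Estimating group proportions in this model is known as quantification under label shift. Kernel mean matching achieves error $\epsilon$ with labeled and unlabeled samples of size about $1/(\gamma\epsilon^2)$ [2, 3]. Vaz et al. [4] study general scores and prove lower bounds in terms of the two sample sizes. These works use random labeled data and do not limit the number of comparisons per element. Our measure of information is the classical Fisher information for a mixing proportion [5].

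Describing an element by its similarities to a few landmarks is a standard technique [6], which underlies Nyström two-sample tests [7]. The closest results on selected examples concern kernel coresets and thinning [8, 9]. They approximate an average similarity by an average over $m$ selected points, with error about $1/m$ at any given query. The resulting scores are affine in the similarities, so the second row of the table applies to them. We know of no earlier bounds for optimally chosen landmarks combined with arbitrary scores.

We borrow several tools. Lemma 3.3 uses the Poisson product estimator [10] and the common Fock-space structure of Poisson and Gaussian noise [11]. Lemma 3.4 is related in spirit to balancing walks with a Gaussian stationary law [12]. The lower bounds use soft covering [13, 14], superposition codes [15], and restricted isometry for unions of subspaces [16].

## 2 Notations

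An *instance* is a pair of distributions $p_0,p_1$ on the unit sphere of $\mathbb R^D$, where $D$ is arbitrary. The similarity is $\mathrm{sim}(x,y)=(1+\langle x,y\rangle)/2$. Let $\mu_z$ and $\Sigma_z$ be the mean and covariance of $p_z$, and put
$$\Delta=(\mu_0-\mu_1)/2,\qquad \Sigma=(\Sigma_0+\Sigma_1)/2 .$$
The average of the two mean within-group similarities exceeds the mean between-group similarity by $\|\Delta\|^2$. The instance has *gap* $\gamma$ if $\|\Delta\|^2\ge\gamma$, and we take $0<\gamma\le1/4$. The $\gamma$-similarity metrics of [1] also require the two within-group means to be equal. All our lower bound instances meet that requirement.

A collection $S$ has $n$ independent elements $x_j\sim p_{z_j}$, with unknown attributes $z_j\in\{0,1\}$. Its disparity is $d(S)=\frac1n\sum_j(1-2z_j)$.

**Control set.** A control set $T$ is any finite subset of the support of $p_0+p_1$, fixed before $S$ is drawn. The *profile* of $x$ is $y_T(x)=(\mathrm{sim}(x,t))_{t\in T}$. A *score* is a function of one profile. An *audit* $\hat d$ is any function of the $n$ profiles. Both $T$ and $\hat d$ may depend on the instance. For example, *DivScore* is the average of an affine score. Define
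$$R_n(T)=\inf_{\hat d}\ \max_{z_1,\dots,z_n}\ \mathbb E\,(\hat d-d(S))^2 .$$

**Problem 2.1.** Given $m$, $\gamma$ and $\epsilon$, how large must $n$ be so that every instance with gap $\gamma$ has a control set with $|T|\le m$ and $R_n(T)\le\epsilon^2$?

Logarithms are natural, and $c,C$ denote positive absolute constants.

## 3 Model and Algorithm

### 3.1 Information in a control set

Draw $z$ uniformly, draw $x\sim p_z$, and let $s=1-2z$. For an observation $Y$ of $x$, define
$$I(Y)=\mathbb E\big(\mathbb E[s\mid Y]\big)^2,\qquad I(T)=I(y_T(x)).$$
By Cauchy–Schwarz, every score $G$ satisfies
$$(\mathbb E[sG])^2\le I(T)\,\mathrm{Var}(G).\tag{1}$$

**Lemma 3.1.** *We have $R_n(T)\le 2/(nI(T))$, and the average of a score attains this bound. If $I(T)\le1/100$, then $R_n(T)\ge\frac1{100}\min\{1,1/(nI(T))\}$.*

This standard fact reduces Problem 2.1 to maximizing $I(T)$. All proofs are in Appendix A.

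### 3.2 Conditions on the features

**Assumption 3.2.** *For parameters $K,\kappa\ge1$,*
$$\mathbb E\langle v,x-\mu_z\rangle^4\le K\,(v^\top\Sigma v)^2\ \text{ for all }v,\qquad\text{and}\qquad \Sigma\preceq(\kappa/D)\,\mathrm{Id}.$$

The first condition bounds the within-group kurtosis. For the second, note that $\operatorname{tr}\Sigma\le1$, so an average direction has variance at most $1/D$. We say that there is *no dominant direction* when $\kappa=O(1)$. Taking $\kappa=D$ removes this condition. In either case $\Sigma$ may be singular.

### 3.3 Algorithm

The construction has an integer parameter $k\ge1$ and produces two kinds of candidate control sets.

> **Algorithm 1: Candidate control sets**
>
> 1. Start with $P=\emptyset$. Throughout, let $\Pi$ project onto the orthogonal complement of $P$. While some support point $x$ has $(\Pi x)^\top\Sigma(\Pi x)>1/k$, add it to $P$.
> 2. Set $\lambda=\min\{1/k,\kappa/D\}$, $\ \sigma^2=2K\lambda/k$, and $a(x)=(\Pi\Sigma\Pi)^{1/2}\Pi x$.
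> 3. Draw $N\sim\mathrm{Poisson}(k)$ pairs, each consisting of two independent elements of a uniformly chosen group. Add them to $P$ to obtain $T^{\rm rand}$.
> 4. Draw $(t_1,\dots,t_k,Z)\sim p_0^k\otimes\mathcal N(0,\mathrm{Id})$ and $(t'_1,\dots,t'_k,Z')\sim p_1^k\otimes\mathcal N(0,\mathrm{Id})$. Couple the two draws to maximize the probability that
> $$\textstyle\sum_i a(t_i)+\sigma Z=\sum_i a(t_i')+\sigma Z'.\tag{2}$$
> Add these $2k$ elements to $P$ to obtain $T^{\rm coup}$.

Each addition in Step 1 lowers $\operatorname{tr}(\Pi\Sigma\Pi)$ by more than $1/k$, so $|P|\le k$.

### 3.4 Theoretical analysis

The analysis uses the auxiliary observation $Y=a(x)+\sigma Z$, where $Z$ is an independent standard Gaussian vector. The auditor never sees $Y$, but a random control set is at least as informative.

**Lemma 3.3.** *Under Assumption 3.2, $\ \mathbb E\,I(T^{\rm rand})\ge I(Y)$.*

If $Y$ says little about the group, then the coupling succeeds.

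**Lemma 3.4.** *If $I(Y)\le1/(4k^2)$, then (2) holds with probability at least $1/2$.*

When (2) holds, the two sums differ by only two Gaussian vectors. The high-variance directions therefore cancel, while the difference between the group means accumulates over all $k$ terms. Combining the two cases gives the following guarantee.

**Theorem 3.5 (Upper bound).** *For every $m\ge1$, every instance with gap $\gamma$ satisfying Assumption 3.2 has a control set with $|T|\le m$ and*
$$I(T)\ \ge\ \frac cK\,\min\Big\{\gamma,\ \frac{m^3\gamma^2}{\min\{\kappa,\sqrt m\}}\Big\}.$$

For bounded $K$, the information reaches order $\gamma$ with $m=O(\gamma^{-2/5})$, in every dimension. If $\kappa$ is also bounded, $m=O(\gamma^{-1/3})$ is enough.

## 4 Limits of Adaptive Control Sets

### 4.1 Features with no dominant direction

**Theorem 4.1 (Matching lower bound).** *For every $m\ge\log(1/\gamma)$, there is an instance with gap $\gamma$, $K=4$ and $\kappa=2$ in which every control set with $|T|\le m$ has*
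$$I(T)\le C\min\{\gamma,\ m^3\gamma^2\}.$$

The main instance is a union of $e^{\Theta(m)}$ random spheres of dimension $m+1$, in a space of dimension $\Theta(m^2)$. Any $m$ of these spheres are far from linearly dependent, which prevents cancellation. Their union resembles the full sphere in every $m$-dimensional projection, which prevents the auditor from recognizing an element.

Together with Lemma 3.1 and Theorem 3.5, this solves Problem 2.1 for such features.

**Corollary 4.2.** *Fix $K\ge4$ and $\kappa\ge2$. For sufficiently small $\gamma,\epsilon$ and all $m\ge\log(1/\gamma)$, the answer to Problem 2.1 over instances satisfying Assumption 3.2 is*
$$n=\Theta\Big(\frac1{\gamma\epsilon^2}+\frac1{m^3\gamma^2\epsilon^2}\Big).$$

### 4.2 Features with several scales

The exponent $3$ cannot be attained when $\kappa$ is unrestricted.

**Theorem 4.3.** *For every $\alpha>(3+\sqrt5)/2=2.618\ldots$ there is an $m_0$ with the following property. For every $m\ge\max\{m_0,\log^2(1/\gamma)\}$, there is an instance with gap $\gamma$ and $K=4$ in which every control set with $|T|\le m$ has $I(T)\le m^\alpha\gamma^2$.*

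Here the population is a tree, and each level contributes a block of features. Levels near the leaves have many nodes and are hard to recognize. Levels near the root have fewer nodes and are hard to cancel. Each level supplies the noise that hides the next level up.

Since $2/(3+\sqrt5)>0.381$, this gives the lower bound in the third row of the table.

### 4.3 Discussion

The next proposition shows what is lost under three changes to the model.

**Proposition 4.4.** *Let $m\ge1$.*

*(a) For every pool size $M$, there is an instance with gap $\gamma$, $K=4$ and $\kappa=2$ with the following property. With probability $0.99$ over a pool $U$ of $M$ independent elements, all $T\subseteq U$ with $|T|\le m$ have $I(T)\le Cm^2\gamma^2\log(2M)$.*

*(b) There is an instance with gap $\gamma$, $K=4$ and $\kappa=2$ in which, for every control set with $|T|\le m$, the average of any affine score has worst-case mean squared error at least $c\min\{1,\,1/(nm^2\gamma^2\log(m/\gamma))\}$.*

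*(c) There is a $\gamma$-similarity metric in the sense of [1], not required to be a cosine, for which all control sets with $|T|\le m$ have $I(T)\le Cm\gamma^2$.*

Parts (a) and (b) both apply to *DivScore-Adaptive* of [1], for every value of its redundancy parameter. Part (c) shows that, under the gap assumption alone, no selection rule guarantees more than linear growth of information in $m$.

## 5 Applications, Limitations & Future Work

**Published control sets.** Our model describes an agency that studies a domain once and then releases a few examples and a scoring rule. The lower bounds hold however much labeled data and computation it has. They do not cover audits that compare elements of $S$ with each other or read the feature vectors directly.

**Cost of curation.** Theorem 3.5 assumes knowledge of the population. We do not bound the time needed to find the control set, or the size of the scoring rule. By Proposition 4.4(a), a polynomial gain over $m^2\gamma^2$ can require an exponentially large pool.

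**Improving the bounds.** Under bounded kurtosis alone, the optimal exponent of $m$ lies between $5/2$ and $(3+\sqrt5)/2$, and we have not determined it. We also do not know whether an exponent above $2$ is possible without a kurtosis bound.

## 6 Conclusion

For cosine similarity with bounded kurtosis and no dominant direction, $\Theta(\gamma^{-1/3})$ optimally chosen examples are necessary and sufficient for the best worst-case audit. With bounded kurtosis alone, more can be needed, but $O(\gamma^{-2/5})$ always suffice. Both sizes are polynomially smaller than what weighted sums of similarities require.

## A Proofs

### A.1 Proof of Lemma 3.1

Write $I=I(T)$ and $\bar s=\mathbb E[s\mid y_T(x)]$. Relative to its overall law, the profile has densities $1\pm\bar s$ in the two groups. The score $\bar s/I$ therefore has means $\pm1$ and second moments at most $2/I$ in the two groups. Its average is unbiased for $d(S)$ and has variance at most $2/(nI)$.

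For the converse, let $\theta=\min\{1,1/(4\sqrt{nI})\}$. Draw the signs $1-2z_j$ independently, either all with mean $\theta$ or all with mean $-\theta$. The two laws of one profile have Hellinger affinity $\mathbb E\sqrt{1-\theta^2\bar s^2}\ge1-\theta^2I$. The two laws of all $n$ profiles thus have affinity at least $15/16$ and total variation distance at most $0.35$.

Since $(\hat d-\theta)^2+(\hat d+\theta)^2\ge2\theta^2$, one of the two cases has $\mathbb E(\hat d\mp\theta)^2\ge0.65\,\theta^2$. In that case the root mean squared error for $d(S)$ is at least $0.8\,\theta-\sqrt{(1-\theta^2)/n}\ge0.4\,\theta$, using $I\le1/100$. ∎

### A.2 Proofs of Lemmas 3.3 and 3.4

In this subsection and the next, we write $x,\Delta,\Sigma$ for $\Pi x,\Pi\Delta,\Pi\Sigma\Pi$. An inner product $\langle\Pi x,\Pi t\rangle$ is a function of the profile on $P\cup\{t\}$, because $\Pi t$ lies in the span of that set. Projection preserves the kurtosis bound, and every support point now satisfies $x^\top\Sigma x\le\lambda$.

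For a pair $(t,t')$ from Step 3, let $\omega=(t-t')/\sqrt2$. Then
$$\mathbb E\,\omega\omega^\top=\Sigma,\qquad \mathbb E\langle v,\omega\rangle^4\le2K(v^\top\Sigma v)^2,\qquad \omega^\top\Sigma\omega\le2\lambda.\tag{3}$$

**Proof of Lemma 3.3.** Fix $x$ and let $\xi=\langle x,\omega\rangle\Sigma^{-1/2}\omega$, with the inverse taken on the range of $\Sigma$. Its mean is $a=a(x)$. By Cauchy–Schwarz and (3),
$$\Xi:=\mathbb E\,\xi\xi^\top\preceq2K\lambda\,\mathrm{Id}=k\sigma^2\,\mathrm{Id}.$$
The $N$ pairs give independent copies $\xi_1,\dots,\xi_N$. For a real trigonometric polynomial $\psi(y)=\sum_wc_we^{i\langle w,y\rangle}$, define
$$\hat\psi=\sum_wc_w\,e^{-\sigma^2\|w\|^2/2}\prod_{j=1}^N\Big(1+\frac{i\langle w,\xi_j\rangle}k\Big).$$
Given the pairs, this is a real function of the profile of $x$ on $T^{\rm rand}$.

For bounded i.i.d. $X_j$ we have $\mathbb E\prod_{j\le N}X_j=e^{k(\mathbb EX_1-1)}$. Put $b_w=c_we^{i\langle w,a\rangle-\sigma^2\|w\|^2/2}$. Then $\mathbb E\hat\psi=\sum_wb_w=\mathbb E\psi(a+\sigma Z)$, and
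$$\mathbb E\hat\psi^2=\sum_{w,w'}b_w\overline{b_{w'}}\,e^{w^\top\Xi w'/k}\le\sum_{w,w'}b_w\overline{b_{w'}}\,e^{\sigma^2\langle w,w'\rangle}=\mathbb E\psi(a+\sigma Z)^2 .$$
The inequality follows by expanding the exponentials. By the Schur product theorem, entrywise powers preserve the order of positive semidefinite matrices.

Now let $x$ be random. Applying (1) conditionally on the pairs, and then Cauchy–Schwarz, gives
$$(\mathbb E[s\psi(Y)])^2=(\mathbb E[s\hat\psi])^2\le\mathbb EI(T^{\rm rand})\cdot\mathbb E\psi(Y)^2 .$$
Trigonometric polynomials are dense in $L^2$ of any probability measure on $\mathbb R^D$. Letting $\psi$ tend to $\mathbb E[s\mid Y]$ proves the lemma. ∎

**Proof of Lemma 3.4.** Let $q_z$ be the law of $a(x)$ under $p_z$, and let $\mathcal N$ be the law of $\sigma Z$. Then
$$\mathrm{TV}(q_0*\mathcal N,\ q_1*\mathcal N)=\mathbb E\,|\mathbb E[s\mid Y]|\le\sqrt{I(Y)}\le 1/(2k).$$
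Convolution does not increase total variation. Replacing one factor at a time therefore gives $\mathrm{TV}(q_0^{*k}*\mathcal N,\ q_1^{*k}*\mathcal N)\le1/2$. Couple these two laws maximally, and draw the summands from their conditional laws given the sums. ∎

### A.3 Proof of Theorem 3.5

Let $\iota$ be the supremum of $I(T)$ over $|T|\le21k$, and suppose that $\iota\le1/(8k^2)$. Write $\|v\|_\Sigma^2=v^\top\Sigma v$. Use coordinates in which $\Sigma$ is diagonal, with entries $\lambda_j\le1$.

**Linear scores.** Let $\Delta_P$ be the part of the original $\Delta$ that was removed by $\Pi$. On the original elements, the score $G=\langle\Delta_P,\cdot\rangle$ has $\mathbb E[sG]=\|\Delta_P\|^2\ge\mathrm{Var}(G)$. By (1), $\|\Delta_P\|^2\le\iota$.

Let $v$ lie in the span of at most $20k$ projected support points. The score $\langle v,x\rangle$ has variance $\|v\|_\Sigma^2+\langle v,\Delta\rangle^2$, so (1) gives
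$$\langle v,\Delta\rangle^2\le2\iota\,\|v\|_\Sigma^2 .\tag{4}$$
Apply this to $v=\frac1k\sum_{i\le k}\langle b,\omega_i\rangle\omega_i$, with independent copies $\omega_i$ of $\omega$. By (3), $\mathbb Ev=\Sigma b$ and $\mathbb E\|v\|_\Sigma^2\le b^\top(\Sigma^3+\sigma^2\Sigma)b$. The choice $b=(\Sigma^2+\sigma^2\mathrm{Id})^{-1}\Delta$ yields
$$\sum_j\frac{\lambda_j\Delta_j^2}{\lambda_j^2+\sigma^2}\le2\iota .$$
Split $\Delta=\Delta_++\Delta_-$, where $\Delta_+$ contains the coordinates with $\lambda_j>\sigma$. Then
$$\|\Delta_+\|^2\le\sum_{\lambda_j>\sigma}\Delta_j^2/\lambda_j\le4\iota,\qquad\|\Delta_-\|_\Sigma^2\le4\sigma^2\iota.\tag{5}$$

**Cancellation.** The Chernoff bound gives $\Pr(N>10k)\le e^{-14k}$. By Lemma 3.3, $I(Y)\le\iota+e^{-14k}\le1/(4k^2)$. By Lemma 3.4, the event $\mathcal E$ that (2) holds has probability at least $1/2$.

Let $v=\frac1{2k}\sum_i(t_i-t_i')=\Delta+e$. Under any coupling, $\mathbb Ee=0$ and $\mathbb E\,ee^\top\preceq\Sigma/k$. Put $\tau=\sigma/\sqrt k$. Each coordinate satisfies both
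$$\mathbb E[\lambda_jv_j^2\mathbf 1_{\mathcal E}]\le\tau^2/k\qquad\text{and}\qquad\mathbb E[\lambda_jv_j^2]\le\lambda_j\Delta_j^2+\lambda_j^2/k .$$
The first bound holds because $\Sigma^{1/2}v=\sigma(Z'-Z)/(2k)$ on $\mathcal E$. Use it when $\lambda_j>\tau$, and use the second bound otherwise. Since $\tau\le\sigma$ and $4\sigma^2\iota\le\tau^2$, (5) gives
$$\mathbb E[\|v\|_\Sigma^2\mathbf 1_{\mathcal E}]\le\beta:=\tau^2+\frac1k\sum_j\min\{\lambda_j,\tau\}^2 .$$
The sum is at most $\min\{\tau,D\tau^2\}$, and $\tau^2=2K\lambda/k^2$. Hence $\beta\le4K\min\{\kappa,\sqrt k\}/k^3$.

**Combining the bounds.** By (4), (5) and Cauchy–Schwarz,
$$\|\Delta_-\|^2=\langle v,\Delta\rangle-\langle v,\Delta_+\rangle-\langle e,\Delta_-\rangle\le(2+\sqrt2)\sqrt\iota\,\|v\|_\Sigma+|\langle e,\Delta_-\rangle| .$$
Also $\mathbb E|\langle e,\Delta_-\rangle|\le2\tau\sqrt\iota$ by (5). Multiplying by $\mathbf 1_{\mathcal E}$ and taking expectations gives $\|\Delta_-\|^2\le11\sqrt{\iota\beta}$. Therefore
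$$\gamma\le\|\Delta_P\|^2+\|\Delta_+\|^2+\|\Delta_-\|^2\le5\iota+11\sqrt{\iota\beta}.$$
Including the case excluded at the start, we have shown that
$$\iota\ge c\min\Big\{\frac1{k^2},\ \gamma,\ \frac{k^3\gamma^2}{K\min\{\kappa,\sqrt k\}}\Big\}.$$

For $m\ge21$, take $k=\min\{\lfloor m/21\rfloor,\lfloor\gamma^{-1/2}\rfloor\}$. Then $1/k^2\ge\gamma$. If $k=\lfloor\gamma^{-1/2}\rfloor$, the last term is at least $\gamma/(4K)$. The theorem follows in both cases.

For $m<21$, return to the original vectors. Since $\mathbb E[s\langle x,\Delta\rangle]=\|\Delta\|^2$, some support point $t$ has $|\langle t,\Delta\rangle|\ge\gamma$. By (1), $I(\{t\})\ge\gamma^2$, which suffices. ∎

### A.4 Tools for the lower bounds

Let $\mathsf h^2(p,q)=\int(\sqrt p-\sqrt q)^2$. We use $\mathrm{TV}\le\mathsf h\le\sqrt{2\,\mathrm{TV}}$. If an observation has laws $p,q$ in the two groups, its information is $\frac12\int(p-q)^2/(p+q)\le\mathsf h^2(p,q)$.

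We also use the following fact [17].

**(G)** For $a\le b$, the singular values of an $a\times b$ standard Gaussian matrix all lie in $\sqrt b\pm(\sqrt a+t)$, except with probability $2e^{-t^2/2}$.

A *projection* below means an $m\times D$ matrix with orthonormal rows. Let $\rho_D$ be the density on $\mathbb R^m$ of a projection of a uniform unit vector in $\mathbb R^D$.

**Lemma A.1.** *For $D\ge m+6$, we have $\mathsf h^2(\rho_D(\cdot-y),\rho_D(\cdot+y))\le2D\|y\|^2$. Also, $\rho_D$ is at most $C\sqrt D$ times the density of $\mathcal N(0,\mathrm{Id}/D)$.*

*Proof.* We have $\rho_D(x)\propto(1-\|x\|^2)_+^a$ with $a=(D-m-2)/2\ge2$. A Beta integral shows that the Fisher information for a shift in any unit direction is $(D-2)a/(a-1)\le2D$. Integrating the derivative of $\sqrt{\rho_D}$ along the shift gives the first claim.

The Gaussian is a uniform unit vector times an independent radius. This radius lies in $[1,1+1/D]$ with probability at least $c/\sqrt D$. For such a radius $r$, we have $r^{-m}\rho_D(x/r)\ge\rho_D(x)/e$. ∎

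**Lemma A.2 (Soft covering).** *Let $f$ be a random probability density and $q$ a fixed one, with $\mathbb E\int(f-\Lambda q)_+\le\eta$. If $M\ge\Lambda/\eta^2$, the average of $M$ independent copies of $f$ is within total variation $3\eta$ of $\mathbb Ef$, except with probability $e^{-2M\eta^2}$.*

*Proof.* The truncation $\min\{f,\Lambda q\}$ has pointwise variance at most $\Lambda q\,\mathbb Ef$. Its sample average thus has expected $L^1$ error at most $\sqrt{\Lambda/M}\le\eta$. The remainder contributes at most $2\eta$ in $L^1$, so the expected total variation is at most $2\eta$. Each copy affects it by at most $1/M$, and McDiarmid's inequality completes the proof. ∎

A *random small sphere* is the set $\{Q(1,g)/\sqrt2:\ g\in\mathbb R^{m+2},\ \|g\|=1\}$ with its uniform measure. Here $Q$ is a uniformly random $D\times(m+3)$ matrix with orthonormal columns.

**Lemma A.3.** *There is a constant $C_0$ such that the following hold for large $m$ and $m^2\le D\le m^3$.*

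*(i) Let $u$ be drawn from the uniform mixture of $M_0=\lceil e^{C_0m}\rceil$ independent random small spheres. Except with probability $\exp(-e^m)$ over the spheres, the law of $Vu$ is within total variation $e^{-2m}$ of $\rho_D$ for every projection $V$.*

*(ii) Take $N$ independent random small spheres, with $D\ge C_0(m^2+m\log N)$. With probability $0.99$, for every $m$ of them there is a linear map $W:\mathbb R^m\to\mathbb R^D$ with $\|W\|\le5$ such that $\langle Wy,u'\rangle=y_i$ for all $u'$ in the $i$-th sphere.*

*Proof.* (i) Fix $V$ and one sphere. Then $VQ$ is distributed as $(\Gamma\Gamma^\top)^{-1/2}[\Gamma_0,\Gamma_1]$. Here $\Gamma$ is an $m\times D$ Gaussian matrix, $\Gamma_0$ is its first column, and $\Gamma_1$ consists of the next $m+2$ columns.

The uniform measure on the unit sphere of $\mathbb R^{m+2}$ projects to the uniform measure on the unit ball of $\mathbb R^m$. So the projected small sphere is uniform on an ellipsoid. The volume of this ellipsoid, divided by that of the unit ball, is
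$$2^{-m/2}\sqrt{\det(\Gamma_1\Gamma_1^\top)/\det(\Gamma\Gamma^\top)} .$$
The first determinant is a product of independent $\chi^2_3,\dots,\chi^2_{m+2}$ variables, so its reciprocal has mean $1/m!$. By Markov's inequality and (G), the following hold except with probability $e^{-4m}$:

- $\det(\Gamma_1\Gamma_1^\top)\ge e^{-5m}m!$;
- $\|[\Gamma_0,\Gamma_1]\|\le C\sqrt m$;
- all singular values of $\Gamma$ lie in $[\sqrt D/2,2\sqrt D]$.

The ellipsoid then lies in the centered ball of radius $r=2C\sqrt{m/D}$ and fills at least an $e^{-C_1m}$ fraction of it, for a constant $C_1$. Call a sphere *good* if its ellipsoid has these two properties. Every semi-axis of a good ellipsoid is at least $e^{-C_1m}r$.

Apply Lemma A.2 with $q$ uniform on that ball, $\Lambda=e^{C_1m}$, $\eta=e^{-4m}$ and $C_0\ge C_1+10$. Apply Hoeffding's inequality to the number of bad spheres. Except with probability $2\exp(-e^{2m})$, the mixture is within $3\eta$ of $\rho_D$ and at most a $2\eta$ fraction of the spheres is bad.

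Take a union bound over a net of projections with operator-norm radius $e^{-(C_1+5)m}r$ and size $e^{O(m^2D)}$. Moving $V$ by this radius keeps each good ellipsoid between its dilations by $1\pm e^{-5m}$ about its center. Its uniform law thus changes by at most $2me^{-5m}$. The total error is at most $5\eta+2me^{-5m}\le e^{-2m}$.

(ii) Write $Q_j=\Gamma_j(\Gamma_j^\top\Gamma_j)^{-1/2}$ with $\Gamma_j$ Gaussian. By (G) and a union bound, every concatenation of $m$ of the $\Gamma_j$ has singular values in $[\sqrt D/2,3\sqrt D/2]$. The corresponding concatenation of the $Q_j$ has least singular value at least $1/3$. Let $Wy$ be the minimum-norm solution $w$ of the equations $Q_i^\top w=(\sqrt2\,y_i,0,\dots,0)$. ∎

**Form of the instances.** Given a random unit vector $u$, let $p_0$ be the law of $(\sqrt\gamma,\sqrt{1-\gamma}\,u)$ and let $p_1$ be the law of its negative. This instance has gap $\gamma$ and equal within-group mean similarities. Negating a control element does not change the information, so we may assume that $T$ lies in the support of $p_0$.

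**Moments.** Below, the law of $u$ is usually an average of $M$ independent, identically distributed random laws. Their expectation is the law of a vector $u^*$ with independent blocks, each uniform on a sphere. All one-dimensional marginals of $u^*$ have mean zero and kurtosis at most $3$. Chebyshev's inequality applied to $(1,u)^{\otimes4}$ shows that, with probability $0.99$,
$$|\mathbb E\langle v,u\rangle^j-\mathbb E\langle v,u^*\rangle^j|\le40/\sqrt M\qquad(\|v\|=1,\ j\le4).\tag{6}$$
In each application the dimension is large and $M$ exceeds its tenth power. Then (6) gives $K=4$. If there is a single block, it also gives $\kappa=2$.

### A.5 Proof of Theorem 4.1

For the bound $C\gamma$, take $D=1$ and let $x\in\{\pm1\}$ have means $\pm\sqrt\gamma$ in the two groups. Then $I(T)\le I(x)=\gamma$, the kurtosis is $(1+3\gamma)/(1-\gamma)\le7/3$, and $\kappa=1$.

For the bound $Cm^3\gamma^2$, we may assume that $m$ exceeds a large constant. Let $u$ be as in Lemma A.3(i), in dimension $D=\lceil Cm^2\rceil$. Fix spheres for which (6) and both parts of that lemma hold.

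Given $T$, choose $m$ spheres containing the $u$-parts of its elements, and take the corresponding $W$. Choose a projection $V$ whose row space contains these $u$-parts. Put $\gamma'=\gamma/(1-\gamma)$. For an element $x$ with sign $s$ and a control element $t$ with $u$-part $u'$,
$$\langle x,t\rangle=(1-\gamma)\,\big\langle sV(u+\gamma'W\mathbf 1),\ Vu'\big\rangle .$$
So the profile is a function of $s(Vu+y)$, where $y=\gamma'VW\mathbf 1$ has norm at most $5\gamma'\sqrt m$. Since $\rho_D$ is symmetric, Lemmas A.1 and A.3 give
$$\sqrt{I(T)}\le2\sqrt2\,e^{-m}+5\gamma'\sqrt{2Dm}\le Cm^{3/2}\gamma .$$
We use whichever of the two instances gives the smaller bound. ∎

### A.6 Proof of Theorem 4.3

**Parameters.** Let $F_0=0,F_1=1,F_2=1,\dots$ be the Fibonacci numbers. The ratios $F_{2L-1}/F_{2L}$ decrease to $(\sqrt5-1)/2$, so we can fix $L$ with $2+F_{2L-1}/F_{2L}<\alpha$. Implicit constants may depend on $L$, and $m$ is large. Define
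$$g_\ell=m^{F_{2\ell}/F_{2L}}\quad(0\le\ell\le L),\qquad H_\ell=m/g_{\ell-1}\quad(1\le\ell\le L),$$
$$D_\ell=\lceil g_\ell H_\ell\log^4m\rceil,\qquad M_\ell=\lceil\exp(H_\ell\log^3m)\rceil\qquad(1\le\ell\le L).$$
Let $D_0=\lceil m^2\log^4m\rceil$, and take $M_0$ from Lemma A.3. We have $m=H_1\ge\dots\ge H_L\ge m^{0.6}$, $\ g_L=m$, and $g_\ell H_\ell=m^{1+F_{2\ell-1}/F_{2L}}$. The Fibonacci recursion gives
$$mD_{\ell-1}/D_\ell\le2H_\ell\qquad(\ell\ge2).\tag{7}$$

**The instance.** Build a tree whose root has $M_L$ children, at level $L$. Each node at level $\ell\ge1$ has $M_{\ell-1}$ children and carries a uniform unit vector in $\mathbb R^{D_\ell}$. Each leaf, at level $0$, carries a random small sphere in $\mathbb R^{D_0}$. All these choices are independent.

To draw $u$, pick a uniform leaf and a uniform point $u_0$ on its sphere. Let $u_1,\dots,u_L$ be the vectors of its ancestors, and set $u=(u_0,\dots,u_L)/\sqrt{L+1}$. Applying (6) to the $M_L$ subtrees gives $K=4$. There are $\exp(O(m\log^3m))$ leaves, so Lemma A.3(ii) applies to them. Lemma A.3(i) holds simultaneously for all families of sibling leaves, with probability $1-o(1)$.

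**Step 1: few directions can be cancelled.** We claim that, with probability $1-o(1)$, every matrix whose rows are the vectors of at most $m$ distinct level-$\ell$ nodes has fewer than $m/g_\ell$ singular values below $1/2$.

Generate the vectors by normalizing standard Gaussians. There are $\exp(O(H_\ell\log^3m))$ of them, so with probability $1-o(1)$ all have norm at most $1.1\sqrt{D_\ell}$. For a fixed set of rows, consider the following function of the singular values $\sigma_j$ of the Gaussian matrix:
$$\Big(\sum_j(0.9\sqrt{D_\ell}-\sigma_j)_+^2\Big)^{1/2}.$$
It is $1$-Lipschitz in the Frobenius norm and has median $0$ by (G). If the claim fails for these rows, it is at least $0.35\sqrt{D_\ell m/g_\ell}$. By Gaussian concentration, this has probability at most $\exp(-0.06\,mH_\ell\log^4m)$. A union bound over the $\exp(O(mH_\ell\log^3m))$ sets of rows proves the claim.

**Step 2: each level hides the next.** Let $\zeta\sim\rho_{D_0}$, and let $u_\ell^*$ be uniform unit vectors in $\mathbb R^{D_\ell}$, all independent. Fix $\ell\ge1$. For matrices $A'\in\mathbb R^{m\times D_{\ell-1}}$ and $A\in\mathbb R^{m\times D_\ell}$, put
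$$\Omega=\mathrm{Id}/D_0+A'A'^\top/D_{\ell-1},\qquad\mathcal C=\log\det(\mathrm{Id}+\Omega^{-1}AA^\top/D_\ell).$$
Call $(A',A)$ *admissible* if both norms are at most $5\sqrt m$ and $\mathcal C\le\frac12H_\ell\log^2m$.

We claim that, with probability $1-o(1)$, the following holds for all admissible pairs and all families of level-$\ell$ siblings. If $u_\ell$ is uniform on the family, then
$$\mathrm{TV}\big(\zeta+A'u^*_{\ell-1}+Au_\ell,\ \ \zeta+A'u^*_{\ell-1}+Au^*_\ell\big)\le4e^{-H_\ell}.\tag{8}$$

Fix a pair. Let $f_\theta$ be the density of $\zeta+A'u^*_{\ell-1}+A\theta$. Let $\phi_\theta$ and $q$ be the densities of $\mathcal N(A\theta,\Omega)$ and $\mathcal N(0,\Omega+AA^\top/D_\ell)$.

First suppose that $\theta\sim\mathcal N(0,\mathrm{Id}/D_\ell)$ and $y\sim\phi_\theta$. Let $r_j$ be the eigenvalues of $\Omega^{-1}AA^\top/D_\ell$. A Gaussian integral gives
$$\mathbb E\sqrt{\phi_\theta(y)/q(y)}=\prod_j(1+r_j)^{1/4}\Big(1-\frac{r_j}{4(1+r_j)}\Big)^{-1/2}\le e^{\mathcal C/2}.$$

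Now let $\theta$ be uniform on the sphere and $y\sim f_\theta$. By Lemma A.1, replacing one projected uniform vector by a Gaussian costs a factor of at most $m^2$ in density. So $f_\theta\le m^4\phi_\theta$, and the law of $(A\theta,y)$ is at most $m^6$ times its law in the Gaussian case. For $\Lambda=\exp(H_\ell\log^2m)$, Markov's inequality gives
$$\mathbb E\!\int(f_\theta-\Lambda q)_+\le\Pr\big(f_\theta(y)>\Lambda q(y)\big)\le m^8\Lambda^{-1/2}e^{\mathcal C/2}\le e^{-H_\ell}.$$
Lemma A.2 bounds the distance in (8) by $3e^{-H_\ell}$, except with probability $\exp(-2M_\ell e^{-2H_\ell})$.

This probability is doubly exponentially small in $m^{0.6}$. We can therefore take a union bound over all families and an $e^{-2m}$-net of the admissible pairs, which together number $\exp(m^{O(1)})$. By Lemma A.1 applied to $\zeta$, passing to the net changes each law by $O(\sqrt{D_0}\,e^{-2m})$. This proves (8).

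Fix a tree with all the properties established so far.

**Step 3: every control set gives admissible pairs.** Given $T$, choose $m$ leaves that include those of its elements. Take $W$ from Lemma A.3(ii), and a projection $V$ whose row space contains the level-$0$ parts of $T$. Let $U_\ell$ have as its $i$-th row the vector of the level-$\ell$ ancestor of the $i$-th leaf. Put
$$B=VW,\qquad A_\ell=BU_\ell,\qquad A_0=0,\qquad\gamma'=(L+1)\gamma/(1-\gamma).$$
As in A.5, the defining property of $W$ shows that the profile is a function of $sX$, where
$$X=Vu_0+\sum_{\ell=1}^LA_\ell u_\ell+\gamma'B\mathbf 1 .$$

We check that $(A_{\ell-1},A_\ell)$ is admissible. The norm bounds are immediate, and they imply $r_j\le25mD_0$. For $\ell=1$, this gives $\mathcal C=O(m\log m)=O(H_1\log m)$.

For $\ell\ge2$, write $U_{\ell-1}=E\hat U$ and $U_\ell=E\hat U'$. Here $E$ is the incidence matrix of the chosen leaves and their distinct level-$(\ell-1)$ ancestors. The rows of $\hat U$ are the vectors of these ancestors, and the rows of $\hat U'$ are those of their parents.

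By Step 1, $\hat U$ has fewer than $m/g_{\ell-1}=H_\ell$ singular values below $1/2$. Splitting off those directions gives $\hat U'=\hat UJ+J'$, with $\|J\|_F^2\le4m$ and $\operatorname{rank}J'\le H_\ell$. Hence $A_\ell=A_{\ell-1}J+BEJ'$.

Since $\|\Omega^{-1/2}A_{\ell-1}\|^2\le D_{\ell-1}$, the matrix $\Omega^{-1/2}A_\ell/\sqrt{D_\ell}$ is within squared Frobenius distance $4mD_{\ell-1}/D_\ell$ of a matrix of rank at most $H_\ell$. Its squared singular values are the $r_j$. By (7),
$$\mathcal C=\sum_j\log(1+r_j)\le H_\ell\log(1+25mD_0)+8H_\ell\le\tfrac12H_\ell\log^2m .$$

**Step 4: the information bound.** Replace $Vu_0$ by $\zeta$ using Lemma A.3(i), conditionally on the level-$1$ node. Then replace $u_\ell$ by $u_\ell^*$ for $\ell=1,\dots,L$ in turn, using (8) conditionally on the parent node. At each replacement, the other terms are either fixed or independent. Thus $X$ is within total variation $O(e^{-H_L})=O(\gamma^2)$ of
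$$X^*=\zeta+\sum_{\ell=1}^LA_\ell u^*_\ell+\gamma'B\mathbf 1 .$$

Since $g_L=m$, Step 1 shows that the distinct rows of $U_L$ have no singular value below $1/2$. So $\mathbf 1=U_Lw$ for some $w$ with $\|w\|\le2\sqrt m$. The laws of $X^*$ and $-X^*$ therefore differ only in shifting $u_L^*$ by $\gamma'w$ or $-\gamma'w$. Because $A_L$ has rank at most $m$, Lemma A.1 gives
$$I(T)=O(\gamma^2+mD_L\gamma^2)=O\big(m^{2+F_{2L-1}/F_{2L}}\,\gamma^2\log^4m\big).$$
This is at most $m^\alpha\gamma^2$ for large $m$. ∎

### A.7 Proof of Proposition 4.4

Let $D=\lceil Cm\log(2M)\rceil$. By (G) and a union bound, $M$ independent uniform unit vectors in $\mathbb R^D$ have the following property with probability $0.99$: any $m$ or fewer of them have least singular value at least $1/2$.

(a) Let $u$ be uniform on the sphere. For each $T\subseteq U$ with $|T|\le m$, there is a $w$ with $\|w\|\le2\sqrt m$ and inner product $1$ with every $u$-part of $T$. With $V$ and $\gamma'$ as in A.5, the profile is a function of $sV(u+\gamma'w)$. Lemma A.1 gives $I(T)\le CDm\gamma^2$.

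(b) Let $u$ be uniform on $M=\lceil(m/\gamma)^{C'}\rceil$ such vectors, for a large constant $C'$. By (6), we may assume $\|\mathbb Eu\|\le\gamma$ and $\mathrm{Cov}(u)\succeq\mathrm{Id}/(2D)$.

An affine score equals a constant plus $\langle v,x\rangle$, where $v=\sum_ic_it_i$. Let $v'=\sum_ic_iu_i$, where $u_i$ is the $u$-part of $t_i$. Then $|\sum_ic_i|\le2\sqrt m\,\|v'\|$, and so
$$|\langle v,\Delta\rangle|\le3\gamma\sqrt m\,\|v'\|,\qquad v^\top\Sigma v\ge c\|v'\|^2/D .$$
If $\langle v,\Delta\rangle\le1/2$, the audit has bias at least $1/2$ on one of the two single-group collections. Otherwise its variance is at least $c/(nDm\gamma^2)$.

(c) Let elements be pairs $(s,j)$, where $s$ is the group sign and $j$ is uniform on $\{1,\dots,M\}$. Set $\mathrm{sim}((s,j),(s',j'))=(1+ss'A_{jj'})/2$, where $A$ is symmetric with independent $\pm1$ entries of mean $2\gamma$ on and above the diagonal.

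The two within-group means are equal. The gap is the average entry of $A$, which exceeds $\gamma$ with probability tending to one as $M\to\infty$. By Hoeffding's inequality and a union bound, the following also holds with probability tending to one. For every $m$ columns, a uniform row restricted to them is within total variation $\gamma^2$ of the product law.

Product laws on $m$ signs with means $2\gamma$ and $-2\gamma$ have $\mathsf h^2\le8m\gamma^2$. Hence $I(T)\le Cm\gamma^2$ whenever $|T|\le m$. ∎
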